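# Estimating Univariate Lipschitz Functions with the Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Statement of scope and purpose

When a black box function is expensive to evaluate, guaranteed bounds on it should be obtained from as few points as possible. Sampling the midpoint of the largest Lipschitz bracket is the best single step in the worst case. We study the whole run, and give a sampling strategy that is optimal when compared with the best possible choice of points for the function at hand.

## Abstract

A function on $[0,1]$ with known Lipschitz bound 1 is to be bracketed so that the $p$-th power of the guaranteed $L^p$ error is at most $\varepsilon\le1$, where $1\le p<\infty$ is fixed. The competitive ratio of a procedure compares its number of interior evaluations with the least number that would suffice for the same function. We prove that the optimal ratio is $\frac1{2(p+1)}\log_2(1/\varepsilon)+O(1)$. It is attained by a deterministic procedure, and randomized sampling cannot improve it. Midpoint sampling has exactly twice this leading term. For $p=1$, the order of growth was known but the constant was not. A variant of our procedure has the same guarantee, and its ratio tends to 1 as $\varepsilon\to0$ for every fixed function with $|f'|<1$ on a set of positive measure.

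**Key words:** Lipschitz functions, function estimation, sampling strategy, competitive ratio.

## 1 Introduction

Exact evaluations of a Lipschitz function confine its graph to a chain of parallelograms, called the bracket. The center line of the bracket is an estimate of the function, and the size of the bracket bounds the error. The question is where to evaluate so that this bound becomes small quickly.

Zabinsky, Smith and Kristinsdottir [9] proved that sampling the midpoint of the largest parallelogram maximizes the area that is certain to be removed in one iteration. We call this the *midpoint rule*. For the related problem of integration, Sukharev [8] constructed a sequentially optimal algorithm, which makes the best worst case use of the remaining evaluations. Neither result compares a procedure with the best points for an individual function.

The closest earlier work is that of Baran, Demaine and Katz [2], who made this comparison for integration, that is, for the area of the bracket. If $m$ is the least number of points that suffices, they showed that the midpoint rule uses a number of points of order at most $m\log(1/(m\varepsilon))$, and that no deterministic procedure has a better order. Their bounds match up to a constant factor. They also treated Monte Carlo methods that may fail, which we do not consider. For $L^p$ estimation of monotone functions, Gaillard, Gerchinovitz and de Montbrun [3] analyzed a similar rule up to logarithmic factors. In global optimization, Lipschitz brackets go back to [6] and [7], and bounds for individual functions are given in [1] and [10].

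In this paper we determine the exact leading term, for every finite $p$. Suppose that $m\ge1$ interior points suffice, and let
$$\Lambda=\Lambda(m,\varepsilon)=\frac1{p+1}\max\Big\{0,\ \log_2\frac1{m^p\varepsilon}\Big\}.$$
We give a procedure that uses at most $\frac m2\Lambda+O(m)$ points without knowing $m$. Every procedure needs $\lfloor m/2\rfloor\Lambda-O(m)$ points for some such function, and the worst case of the midpoint rule is $m\Lambda+O(m)$. Thus the one-step optimality proved in [9] does not carry over to the whole run in this comparison. We also show that the loss disappears as $\varepsilon\to0$ for each fixed function whose slope is not extreme almost everywhere.

Two devices come from [2]: classifying intervals according to whether they contain a point of an optimal set, and forcing binary searches by hiding short reversals of slope. The new ingredient is a test showing that an interval contains two optimal points, together with a count that charges each binary search to such a pair.

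## 2 Methodology

After rescaling, $f$ is defined on $[0,1]$ and $|f(x)-f(y)|\le|x-y|$. Fix $1\le p<\infty$ and put $\alpha=1/(p+1)$. Logarithms are to base 2, and $\log^+=\max(0,\log)$. The constants $C$, and those in $O(\cdot)$, depend only on $p$.

For an interval $I=[v,v']$ define
$$\mu(I)=\frac{|I|+f(v')-f(v)}2,\qquad \nu(I)=|I|-\mu(I),\qquad u(I)=\min\{\mu(I),\nu(I)\}.$$
Both $\mu$ and $\nu$ are nonnegative and additive. If $v,v'$ are consecutive sample points, the parallelogram over $I$ has its peak at $v+\mu(I)$ and its deepest point at $v+\nu(I)$. We call these two abscissas the *corners* of $I$.

Half the height of the parallelogram at $x$ is $\min\{x-v,\ v'-x,\ u(I)\}$. The integral of its $p$-th power is the *cost*
$$c(I)=2\int_0^{|I|/2}\min\{y,u(I)\}^p\,dy=u(I)^p\Big(|I|-\frac{2p}{p+1}u(I)\Big).\tag1$$
The *weight* of $I$ is $w(I)=c(I)^\alpha$. Since $u(I)\le|I|/2$,
$$\frac{|I|\,u(I)^p}{p+1}\le c(I)\le|I|\,u(I)^p,\qquad w(I)\le|I|.\tag2$$

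Let $E$ be the sum of the costs of the intervals between consecutive sample points. The center line of the bracket has $L^p$ error at most $E^{1/p}$. No estimate has a better guarantee, because both bounding functions are Lipschitz and agree with the data. For $p=1$, $E$ is half the area of the bracket.

A *procedure* is given $\varepsilon>0$, $f(0)$ and $f(1)$. It chooses further points sequentially, possibly at random, and may stop only when $E\le\varepsilon$. Let $N(f,\varepsilon)$ be the number of these further evaluations. Let $\mathrm{OPT}(f,\varepsilon)$ be the least size of a set of interior points giving $E\le\varepsilon$. The midpoint rule bisects an interval of largest cost until $E\le\varepsilon$. As in [2], termination is decided by the total error, rather than by the largest parallelogram as in [9].

We use a second operation in addition to bisection. Let $\rho=2^{-11}$. To *probe* $I$ is to evaluate $f$ at its midpoint and at $z\pm\rho|I|$ for both corners $z$, omitting points not interior to $I$. This takes at most five evaluations. The pieces produced by either operation are the *children* of $I$. A child is *short* if its length is at most $2^{-10}|I|$.

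**Procedure A**

**Step 1** Start a list with the single interval $[0,1]$, without a label.

**Step 2** If $E\le\varepsilon$, stop. Otherwise select an interval $I$ of largest cost from the list. If $I$ has a label $j$, bisect it. If $I$ has no label, probe it, and let $j$ be the least positive integer not yet used as a label.

**Step 3** Replace $I$ by its children, and let $I^*$ be a child of largest cost. If $I^*$ is not short and every other child has cost at most $\varepsilon/j$, give $I^*$ the label $j$. No other child receives a label. Go to Step 2.

The idea is as follows. If one well placed point would remove nearly all the cost of $I$, that point is close to a corner, and a probe closes in on it faster than bisection does. If the cost stays away from the corners, then two points are needed, and the two together can pay for a binary search. A label marks such a search.

Procedure B interrupts Procedure A once, and tries to finish with intervals of equal weight. Using a pilot sample to allocate the remaining points is a familiar idea; see [5] and [8]. The test in Step 3 keeps an unsuccessful attempt cheap.

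**Procedure B**

**Step 1** Let $q=\lceil\varepsilon^{-1/(4p)}\rceil$. Run Procedure A. If it has not stopped after the iteration in which it reaches $q^3$ evaluations, suspend it. Steps 2–4 build their own partitions and ignore its points.

**Step 2** Sample the partition $Q$ of $[0,1]$ into $q$ equal intervals, and let $S=\sum_{I\in Q}w(I)$. If $S=0$, stop. Otherwise put
$$n=(S^{p+1}/\varepsilon)^{1/p},\qquad\sigma=S/n,$$
so that $\sigma^pS=\varepsilon$. Let $r\ge0$ be the least integer with $2^{-r}n\le q^2$. Form $Q_0$ by cutting each $I\in Q$ into $1+\lfloor w(I)/(2^r\sigma)\rfloor$ equal parts.

**Step 3** For $i=0,\dots,r$, sample $Q_i$ and test whether
$$\sum_{I\in Q_i}\min\{w(I),2^{r-i}\sigma\}\ge S/2.\tag3$$
If the test fails, go to Step 5. If it holds and $i<r$, form $Q_{i+1}$ by bisecting every interval of $Q_i$.

**Step 4** Apply the midpoint rule to $Q_r$ for at most $|Q_r|$ iterations, where $|Q_r|$ is the number of its intervals. Stop as soon as $E\le\varepsilon$.

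**Step 5** Resume Procedure A, ignoring the points of Steps 2–4.

## 3 Midpoint and corner sampling

We begin with three lemmas on the geometry of the bracket. Theorem 1 then bounds the number of evaluations of Procedure A, and Theorem 2 gives the lower bound for all procedures. Theorem 3 treats the midpoint rule and Theorem 4 treats Procedure B. Corollary 1 states the resulting competitive ratios.

By (1), $w(I)=|I|\,g(\mu(I)/|I|)$, where
$$g(y)=g(1-y)=\Big(y^p\Big(1-\frac{2py}{p+1}\Big)\Big)^{\alpha},\qquad0\le y\le\tfrac12.$$
The intervals generated by Procedure A, or by the midpoint rule, are the nodes of a tree in which each child has at most half the length of its parent. Two nodes are either nested or nonoverlapping.

**Lemma 1**

*(i) The function $g$ is concave. Nonoverlapping subintervals $I_1,\dots,I_k$ of $I$ satisfy $\sum w(I_i)\le w(I)$ and $\sum c(I_i)\le c(I)$.*

*(ii) If $I'\subset I$ and $|I'|\le|I|/2$, then $c(I')\le c(I)/2$.*

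*(iii) For any interval $J$ and any $z>0$, at most $Cw(J)/z$ nodes of the tree lie in $J$ and have weight at least $z$.*

**Proof.** On $[0,1/2]$, $g$ is a weighted geometric mean of two nonnegative affine functions, so it is concave there. It is nondecreasing there because $(g^{p+1})'=py^{p-1}(1-2y)$. Hence $g(y)=g(\min\{y,1-y\})$ is concave on $[0,1]$. Jensen's inequality gives the inequality for weights, and raising it to the power $p+1$ gives the inequality for costs.

Part (ii) follows from (1), because $u(I')\le u(I)$ and the integrand is nondecreasing.

By (ii), for each $i\ge0$ the nodes with weight in $[2^{i\alpha}z,2^{(i+1)\alpha}z)$ do not overlap. By (i), at most $2^{-i\alpha}w(J)/z$ of them lie in $J$. Summing over $i$ gives (iii). ■

**Lemma 2** *Let $K=(p+1)\rho^{-(p+1)}$. Suppose that $x$ cuts $I$ into two parts, each of cost less than $c(I)/K$. If $I$ is probed, any child having $x$ in its interior is short.*

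**Proof.** By (2), a subinterval $I'$ with $|I'|\ge\rho|I|$ and $u(I')\ge\rho u(I)$ has cost at least $c(I)/K$. So neither part has both properties.

Let $I_1$ be a longer part and $I_2$ the other. Then $u(I_1)<\rho u(I)$. Replacing $f$ by $-f$ exchanges $\mu$ and $\nu$, so we may assume $\nu(I_1)<\rho u(I)$. Then $\nu(I_2)>(1-\rho)u(I)\ge\rho u(I)$. It follows that $\mu(I_2)<\rho|I|$, since otherwise $I_2$ would have both properties. Therefore
$$\big||I_1|-\mu(I)\big|=|\nu(I_1)-\mu(I_2)|<\rho|I|.$$
Write $I=[v,v']$. If $I_1$ is the left part, let $z=v+\mu(I)$. Otherwise let $z=v'-\mu(I)=v+\nu(I)$. In both cases $z$ is a corner and $|x-z|<\rho|I|$. A child having $x$ in its interior therefore lies in $[z-\rho|I|,z+\rho|I|]$. ■

Suppose now that $m\ge1$ and $\mathrm{OPT}(f,\varepsilon)\le m$. Fix $m$ interior points that give $E\le\varepsilon$. Call them *marks*, and call the $M=m+1$ intervals they determine *cells*. An interval *holds* a mark if the mark is in its interior. Put
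$$W=M^{1-\alpha}\varepsilon^\alpha,\qquad\tau=\frac\varepsilon{4M}.$$
By Hölder's inequality, the cells have total weight at most $W$. Also,
$$\frac W{\tau^\alpha}\le4m,\qquad\log^+\frac1{m\tau^\alpha}\le\Lambda+2.\tag4$$

**Lemma 3** *For any finite family of nonoverlapping intervals and any $z>0$,*
$$\sum_I\min\{w(I),z\}\le mz+W.\tag5$$
*Every interval selected by Procedure A or by the midpoint rule has cost greater than $\tau$. Both procedures terminate, and each selects $O(m)$ intervals that hold no mark.*

**Proof.** At most $m$ members of the family hold a mark. The others lie in cells, so their total weight is at most $W$ by Lemma 1(i). This proves (5).

If all intervals of a partition have cost at most $\tau$, then (5) with $z=\tau^\alpha$ gives
$$E\le\tau^{1-\alpha}(m\tau^\alpha+W)\le\varepsilon/4+4^{-(1-\alpha)}\varepsilon<\varepsilon.$$
So each selected interval has cost greater than $\tau$. Lemma 1(iii), applied to $[0,1]$, gives termination. Applied to each cell, it gives the last assertion by (4). ■

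**Theorem 1** *If $m\ge1$ and $\mathrm{OPT}(f,\varepsilon)\le m$, then Procedure A satisfies*
$$N(f,\varepsilon)\le\frac m2\,\Lambda(m,\varepsilon)+O(m).$$

**Proof.** We may assume that the root is selected. The nodes with label $j$ form a descending path. The parent of the first of them is an unlabeled node $H_j$, which we call the *head* of $j$. Different labels have different heads. We set aside three classes of nodes, each containing $O(m)$ selected nodes, and then count the other selected nodes by length.

*Initial nodes.* Let $R$ be the number of labels used, and let $t=\min\{\tau,\varepsilon/(R+1)\}$. The nodes of cost at least $t$ form a subtree $T$ that contains every selected node. By (5), $T$ has at most $m+Wt^{-\alpha}$ leaves. Call a node of $T$ *initial* if it is the root or has a sibling in $T$. There are at most twice as many initial nodes as leaves.

A noninitial node of $T$ is the child of largest cost of its parent. Its siblings have cost less than $t$, and $t\le\varepsilon/j$ for every $j$ that occurs in Step 3. Hence
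$$\text{every noninitial node of }T\text{ is either labeled or short.}\tag6$$

Divide $T$ into descending paths, each beginning at an initial node and continuing through noninitial nodes. On such a path, the successor of a head is labeled. The successor of a labeled node is also labeled, by (6), because a half is not short. So each path contains at most one head, and
$$R\le2(m+Wt^{-\alpha})\le10m+2M^{1-\alpha}(R+1)^\alpha.$$
Since $\alpha\le1/2$, this gives $R=O(m)$. The same display then shows that there are $O(m)$ initial nodes.

*Minor nodes.* For a mark $x$, let $\gamma_x$ be the larger of the costs of the two cells adjacent to $x$. Call a node *minor* if it holds no mark, or if it holds exactly one mark $x$ and has cost at most $K\gamma_x$. Descendants of minor nodes are minor.

The nodes that hold $x$ form a path along which the cost at least halves at each step. The number of selected minor nodes on this path is therefore at most
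$$1+\log^+(K\gamma_x/\tau)\le C(1+\gamma_x^\alpha/\tau^\alpha).$$
Since $\sum_x\gamma_x^\alpha\le2W$, (4) and Lemma 3 show that $O(m)$ minor nodes are selected.

We claim that if a node $I$ with label $j$ is not minor, then $H_j$ holds at least two marks. Indeed, $H_j$ is not minor. If it held only one mark $x$, then $c(H_j)>K\gamma_x$, while its two parts on either side of $x$ would have cost at most $\gamma_x$. The node $I$ would hold $x$, and so would the first node with label $j$. That node would be short by Lemma 2, contrary to Step 3.

For each head $H_j$ that holds at least two marks, fix two of them, $x_j$ and $y_j$.

*Exempt nodes.* For each such $j$, consider the siblings of the nodes with label $j$. They do not overlap, and each has cost at most $\varepsilon/j$ by Step 3. At most two of them hold $x_j$ or $y_j$. Call these siblings and all their descendants *exempt*. By Lemma 1(iii), the total number of selected exempt nodes is at most
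$$C\sum_{j=1}^R\Big(\frac\varepsilon{j\tau}\Big)^\alpha=O(M^\alpha R^{1-\alpha})=O(m).$$

*The remaining nodes.* Call a selected node *charged* if it is not initial, minor or exempt. The other selected nodes account for $O(m)$ evaluations. By (6), each charged node $I$ is of one of two kinds. We give it a range of scales, a carrier, and one or two marks.

- If $I$ has label $j$, its range is $(|I|,2|I|]$, its carrier is $H_j$, and its marks are $x_j,y_j$.
- If $I$ is short, its range is $(|I|,2^{10}|I|]$, its carrier is $I$, and its mark is any one mark that it holds.

In both cases the carrier is an unlabeled node that contains $I$ and holds the assigned marks. The range lies in $(|I|,|I^+|]$, where $I^+$ is the parent of $I$. Consequently, distinct charged nodes whose ranges intersect are not nested.

We show that two such nodes $I,I'$ cannot be assigned the same mark $x$. Suppose that they are. Their carriers $G,G'$ both hold $x$, so they are nested, say $G'\subset G$. If $I$ is short, then $I'\subset G=I$, which is impossible. So $I$ has a label $j$ and $G=H_j$. If $G'=H_j$, then $I'$ is $H_j$ or has label $j$, and again $I$ and $I'$ are nested. Thus $G'$ is an unlabeled proper descendant of $H_j$ that is not contained in $I$.

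All nodes below $H_j$ on the path to $I$ have label $j$. Hence $G'$ lies in a sibling of one of them. This sibling holds $x\in\{x_j,y_j\}$. Then $I'$ is exempt, a contradiction.

Let $\beta_1(\lambda)$ and $\beta_2(\lambda)$ count the labeled and the short charged nodes whose ranges contain $\lambda$. We have proved that
$$2\beta_1(\lambda)+\beta_2(\lambda)\le m.$$
These nodes do not overlap and have length at least $2^{-10}\lambda$, so $\beta_1+\beta_2\le2^{10}/\lambda$. Both counts vanish for $\lambda\le\tau^\alpha$, by (2) and Lemma 3.

Under the measure $d\lambda/(\lambda\ln2)$, the two kinds of ranges have measure 1 and 10. The two kinds of nodes take one evaluation and at most five evaluations. The charged nodes therefore take at most
$$\int_{\tau^\alpha}^\infty\Big(\beta_1+\frac{\beta_2}2\Big)\frac{d\lambda}{\lambda\ln2}\le\frac m2\log^+\frac1{m\tau^\alpha}+\frac{2^{10}m}{\ln2}$$
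evaluations, where we have split the integral at $\lambda=1/m$. The theorem follows from (4). ■

The next theorem shows that the coefficient $1/2$ cannot be lowered. The potential in its proof comes from the classical analysis of the average length of a binary search [4].

**Theorem 2** *For every procedure, deterministic or randomized, every $m\ge1$ and every $\varepsilon>0$, there is a 1-Lipschitz function $f$ with $\mathrm{OPT}(f,\varepsilon)\le m$ and*
$$\mathbb E\,N(f,\varepsilon)\ge\lfloor m/2\rfloor\,\Lambda(m,\varepsilon)-O(m).$$

**Proof.** Let $k=\lfloor m/2\rfloor$. We may assume that $k\ge1$ and $\Lambda>0$. Put $s=\lfloor(k^p\varepsilon)^{-\alpha}\rfloor\ge1$ and $h=1/(ks)$. Then $\log s\ge\Lambda-1$ and $h^{p+1}\ge\varepsilon/k$.

Divide $[0,1]$ into $k$ equal blocks, and each block into $s$ slots of length $h$. Choose one slot in each block, uniformly and independently. Let $f(0)=0$, with slope $-1$ on the middle third of each chosen slot and slope $1$ elsewhere. Sampling the $2k$ changes of slope gives $E=0$, so $\mathrm{OPT}\le m$. The value $f(1)$ does not depend on the choices.

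When the procedure samples $x$, fix a slot containing $x$. Reveal whether the chosen slot of that block is this slot, is to its left, or is to its right. This answer determines $f(x)$. Given all answers so far, the chosen slots remain independent, and the one in block $i$ is uniform over some $n_i$ consecutive candidates.

Let $\Psi(n)=(n+1)\log(n+1)-2n$, and let $\Phi(n)=\Psi(n)/n$ for $n\ge1$. Then $\Psi(0)=\Psi(1)=0$ and $\log n-2\le\Phi(n)\le n$. Suppose that the sampled slot is one of $n$ candidates, with $n'$ to its left and $n''$ to its right. By convexity of $y\log y$, the expected new value of $\Phi$ for that block is
$$\frac{\Psi(n')+\Psi(n'')}n\ge\frac{\Psi(n)-n+1}n\ge\Phi(n)-1.$$
Sampling any other slot changes nothing. So $Z=\sum_i\Phi(n_i)$ falls by at most 1 in conditional expectation at each evaluation. We may assume $\mathbb EN<\infty$, and optional stopping gives
$$\mathbb EN\ge k\Phi(s)-\mathbb EZ_{\rm final}.$$

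Consider a block with $n_i\ge2$ at termination. The union $U_i$ of its candidates has no sample point in its interior. It has length $n_ih$, and $u(U_i)=h/3$. By Lemma 1(i) and (2),
$$\varepsilon\ge\sum_{n_i\ge2}c(U_i)\ge\frac{h^{p+1}}{(p+1)3^p}\sum_{n_i\ge2}n_i.$$
Hence $Z_{\rm final}\le(p+1)3^pk$, and $\mathbb EN\ge k\Lambda-O(k)$. Some function in the family attains at least this average. ■

**Theorem 3** *For $m\ge1$ and $\varepsilon>0$, the largest number of evaluations used by the midpoint rule on a function with $\mathrm{OPT}(f,\varepsilon)\le m$ is $m\Lambda(m,\varepsilon)+O(m)$.*

**Proof.** By Lemma 3, $O(m)$ selected nodes hold no mark. At depth $d$, at most $\min\{m,2^d\}$ nodes hold a mark, and none is selected unless $2^{-d}>\tau^\alpha$. Summing over $d$ and using (4) gives the upper bound.

For the lower bound, let $d=\lceil\log m\rceil$. Let $f$ have slopes $\pm1$, changing sign exactly at the points $(i+\frac13)2^{-d}$, $0\le i<m$. Then $\mathrm{OPT}\le m$. Add the multiples of $2^{-d}$ to the final sample, which does not increase $E$.

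The $i$-th change of slope now lies at one third or two thirds of a dyadic interval of the partition, of length $2^{-d_i}$ with $d_i\ge d$. The rule has made at least $\sum_i(d_i-d)$ evaluations, and
$$g(1/3)^{p+1}\sum_i2^{-(p+1)d_i}\le\varepsilon.$$
By convexity, the mean of the $d_i$ is at least $\alpha\log(m/\varepsilon)-O(1)$. Therefore $N\ge m\alpha\log(1/(m^p\varepsilon))-O(m)$. Since also $N\ge0$, the lower bound follows. ■

The functions in the last two proofs have slope $\pm1$ almost everywhere. For any other function the number
$$\ell(f)=\int_0^1g\Big(\frac{1+f'(x)}2\Big)dx$$
is positive. For $p=1$ it equals $\frac12\int_0^1\sqrt{1-f'(x)^2}\,dx$.

**Theorem 4** *Procedure B satisfies the bound of Theorem 1, under the same hypotheses. If $f$ is fixed and $|f'|<1$ on a set of positive measure, then, as $\varepsilon\to0$, it also satisfies*
$$N(f,\varepsilon)\sim\mathrm{OPT}(f,\varepsilon)\sim\big(\ell(f)^{p+1}/\varepsilon\big)^{1/p}.$$

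**Proof.** For the first assertion it is enough to show that Steps 2–4 take $O(m)$ evaluations. If they are reached, Theorem 1 gives
$$q^3\le Cm(1+\log^+(1/\varepsilon))=O(mq),$$
so $q^2=O(m)$. This settles the case $S=0$. Otherwise
$$2^{-r}n\le|Q_0|\le2^{-r}n+q\le2q^2,$$
which settles the case $r=0$. If $r\ge1$, then $2^{-r}n>q^2/2$, and so
$$2^{i-r}n\le|Q_i|\le(1+2/q)\,2^{i-r}n.\tag7$$

Suppose that $Q_i$ passes test (3), and put $y=M2^{r-i}/n$. Since $W=S(M/n)^{1-\alpha}$, inequality (5) gives $1/2\le y+y^{1-\alpha}$. Thus $y\ge1/16$, and $|Q_i|\le48M$ by (7). The last partition built is either $Q_0$, or has at most twice as many intervals as a partition that passed. This proves the first assertion.

Now fix $f$ with $\ell=\ell(f)>0$, and let $\varphi=(1+f')/2$. For a partition $P$, let $G_P$ be the step function equal to $w(I)/|I|$ on each $I\in P$. This value is $g$ applied to the average of $\varphi$ over $I$. By concavity, every partition has total weight at least $\ell$. Hölder's inequality then gives
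$$\mathrm{OPT}(f,\varepsilon)+1\ge(\ell^{p+1}/\varepsilon)^{1/p}.\tag8$$
Since $q^3=o(\varepsilon^{-1/p})$, Step 2 is reached for all small $\varepsilon$.

As the mesh of $P$ tends to zero, the averages of $\varphi$ converge to $\varphi$ in $L^1$. Since $g$ is continuous on $[0,1]$, $G_P\to g(\varphi)$ in $L^1$. All our partitions have mesh at most $1/q$. It follows that $S\to\ell$, that $n\sim(\ell^{p+1}/\varepsilon)^{1/p}$, that $r\ge1$ eventually, and that
$$\Delta=\max_{0\le i\le r}\|G_{Q_i}-G_Q\|_1\to0.$$
By construction, $\int_IG_Q\le2^{r-i}\sigma$ for each $I\in Q_i$. Therefore
$$\sum_{I\in Q_i}\big(w(I)-2^{r-i}\sigma\big)_+\le\Delta.\tag9$$
The left side of (3) is thus at least $\ell-\Delta$, and all tests are passed for small $\varepsilon$.

We next show that the midpoint rule, started from $Q_r$, stops after $o(n)$ iterations. By (7), this is within the limit of Step 4. By (9), the intervals of $Q_r$ with weight at least $2\sigma$ have total weight at most $2\Delta$. By Lemma 1(iii), after $O(\Delta/\sigma)=o(n)$ iterations either the rule has stopped or all weights are below $2\sigma$.

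For $0\le w<2\sigma$ we have $w^{p+1}\le\sigma^pw+p2^p\sigma^p(w-\sigma)_+$. Also, $Q_r$ has total weight at most $S$. Counting separately the pieces of the intervals just refined and the untouched intervals, we obtain
$$E\le(2\sigma)^p\,2\Delta+\sigma^pS+p2^p\sigma^p\Delta=(1+o(1))\varepsilon.$$

By Lemma 1, the two halves of an interval $I$ have total cost at most $(2^{-\alpha}w(I))^pw(I)\le2^{-1/2}c(I)$. While $E>\varepsilon$ and there are at most $6n$ intervals, each iteration therefore lowers $E$ by at least $(1-2^{-1/2})\varepsilon/(6n)$. So $o(n)$ further iterations suffice.

Altogether, $N\le q^3+O(1)+|Q_r|+o(n)=(1+o(1))n$. Together with (8) and $\mathrm{OPT}\le N$, this completes the proof. ■

The midpoint rule lacks this second property even for a constant function. For $p=1$ and $\varepsilon=3\cdot2^{-d-4}$, $d\ge1$, it stops with $3\cdot2^{d-1}$ intervals, whereas $\lceil2^{d+2}/3\rceil$ equal intervals suffice. The ratio tends to $9/8$.

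The *competitive ratio* of a procedure at tolerance $\varepsilon$ is the supremum of $\mathbb EN(f,\varepsilon)/\max\{1,\mathrm{OPT}(f,\varepsilon)\}$ over all 1-Lipschitz functions $f$ on $[0,1]$.

**Corollary 1** *For $0<\varepsilon\le1$, the optimal competitive ratio, over deterministic or over randomized procedures, is*
$$\frac1{2(p+1)}\log_2\frac1\varepsilon+O(1).$$
*Procedures A and B attain this bound. The midpoint rule has competitive ratio $\frac1{p+1}\log_2(1/\varepsilon)+O(1)$.*

**Proof.** All three procedures stop at once when $\mathrm{OPT}=0$. The upper bounds then follow from Theorems 1, 3 and 4, since $\Lambda\le\alpha\log(1/\varepsilon)$. For the lower bounds, take $m=2$ in Theorem 2 and $m=1$ in Theorem 3. ■

## 4 Conclusions

For guaranteed estimation of a univariate function with a known Lipschitz bound, in any $L^p$ norm with $1\le p<\infty$, the optimal competitive ratio is determined up to an additive constant. For the area criterion of [9] it is $\frac14\log_2(1/\varepsilon)+O(1)$, against $\frac12\log_2(1/\varepsilon)+O(1)$ for midpoint sampling. Procedure B attains this ratio. On each fixed function whose slope is not extreme almost everywhere, it also uses asymptotically as few points as a sampler who knows the function.

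The new procedures use $\varepsilon$ in choosing their points. Their additive constants are large and have not been optimized, so we claim no gain at moderate tolerances. For a prescribed value of $m$, Theorems 1 and 2 agree up to $O(m)$ when $m$ is even, and leave a further gap of $\Lambda/2$ when $m$ is odd.
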